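\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Strong confidence regions for autoregression of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives non-asymptotic confidence ellipsoids that, with a prescribed
  probability, contain the coefficients of a Gaussian scalar autoregression of
  order $p$ at all times simultaneously. Nothing is assumed about the roots.
  The squared radius is twice an iterated logarithm plus an explicit term of
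  lower order, without the log-determinant or the log condition number found in
  earlier bounds. The constant $2$ cannot be lowered at any parameter value.
  The same holds for non-explosive vector autoregressions. I also determine
  exactly which Gaussian vector autoregressions obey the corresponding law of
  the iterated logarithm.
\end{abstract}

\section{Introduction}

A statistical model can be examined by betting against each of its parameter
values. The values against which the bettor has not become rich form a
confidence region, and Ville's inequality \cite{ville} makes it unlikely that
the true value will ever leave it. Vovk \cite{vovk} calls such regions
\emph{strong} (they are the confidence sequences of \cite{darling}) and computes
them for the first-order scalar autoregression. Here the model is
\begin{equation}\label{eq:model}
  y_t=\alpha_1y_{t-1}+\dots+\alpha_py_{t-p}+\epsilon_t,\qquad t=1,2,\ldots,
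\end{equation}
where $y_t\in\R^d$, the values $y_0,\ldots,y_{1-p}$ are constants, and the
$\epsilon_t$ are independent $N(0,I_d)$ vectors. Put $q=dp$, stack
$y_t,\ldots,y_{t-p+1}$ into $x_t\in\R^q$, and write
$\alpha=(\alpha_1,\ldots,\alpha_p)$. Then
\begin{equation}\label{eq:state}
  x_t=Ax_{t-1}+B\epsilon_t,
\end{equation}
where $A$ is the companion matrix and $B=(I_d,0,\ldots,0)'$. The eigenvalues of
$A$ are the \emph{roots}. A root is \emph{stationary}, \emph{unit} or
\emph{explosive} when its modulus is less than, equal to or greater than $1$.

Let $\hat\alpha_T$ be a least-squares estimate of $\alpha$ at time $T$, and let
\[
  \Gamma_T=\sum_{t=1}^Tx_{t-1}x_{t-1}',\qquad
  Q_T(\alpha)=\tr\bigl((\alpha-\hat\alpha_T)\Gamma_T(\alpha-\hat\alpha_T)'\bigr).
\]
Thus $Q_T$ is twice the log-likelihood ratio. Given $\delta\in(0,1)$, we look
for small observable numbers $r_T$ such that, with probability at least
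$1-\delta$, the true $\alpha$ belongs to all the ellipsoids
$\{\alpha:Q_T(\alpha)\le r_T\}$.

For $q=1$, the main result of \cite{vovk} is that, for any constant $a>0$, one
can take
\begin{equation}\label{eq:vovk}
  r_T=\Bigl(1+\frac1{a^2\Gamma_T}\Bigr)\ln\frac{1+a^2\Gamma_T}{\delta^2}.
\end{equation}
That paper suggests that an iterated logarithm may suffice in the stationary
case, and for $q=1$ this follows from general scalar bounds
\cite{robbins,howard}. The difficulty begins at $q=2$. The best strong
ellipsoids that I know of involve either $\ln\det\Gamma_T$ \cite{abbasi} or the
logarithm of the condition number of $\Gamma_T$ \cite{whitehouse}. Both are of
order $\ln T$ when a unit root occurs together with a stationary one. Both are
of order $T$ when an explosive root does, and then the ellipsoids do not even
shrink to a point.

We will see that neither term is needed. Set $\beta=1$ if $x_0=0$ and
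$\beta=1+\tr\Gamma_{p+1}$ otherwise, and define
\begin{equation}\label{eq:radius}
  \ell_T=\ln\ln(16+T+\tr\Gamma_T),\quad
  L_T=\ln\frac{3q\beta\ell_T}{\delta},\quad
  r_T=2\ell_T+Cdq^4L_T,
\end{equation}
where $C$ is an absolute constant. Theorem~\ref{thm:main} says that these $r_T$
give strong confidence regions for every scalar autoregression and for every
non-explosive vector autoregression. Theorem~\ref{thm:lil} says that
$\limsup Q_T/\ell_T=2$ almost surely in each of these models, so the leading
term is exact.

The bets are normal mixtures of likelihood ratios, as in \cite{vovk}, but the
mixing distribution has to match the shape of $\Gamma_T$. Most of the work
consists in showing that this shape is predictable, uniformly in $\alpha$.

\section{Derivation of strong confidence regions}

Fix the true $\alpha$ and write $Q_T=Q_T(\alpha)$. Let $\F_t$ be generated by
$\epsilon_1,\ldots,\epsilon_t$, and let $\rho$ be the larger of $1$ and the
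spectral radius of $A$. The sign $\preceq$ denotes the usual order on symmetric
matrices, and $\|M\|^2_{V^{-1}}=\tr(M'V^{-1}M)$. With
$M_T=\sum_{t\le T}x_{t-1}\epsilon_t'$, we have
\begin{equation}\label{eq:variational}
  Q_T=\max_{\theta\in\R^{q\times d}}
  \bigl(2\tr(\theta'M_T)-\tr(\theta'\Gamma_T\theta)\bigr)
  \le\sum_{t\le T}|\epsilon_t|^2 .
\end{equation}
The maximum equals $\|M_T\|^2_{\Gamma_T^{-1}}$ when $\Gamma_T$ is invertible.
Error probabilities will be shared out with the weights
$\omega_k=1/((k+3)\ln^2(k+3))$, $k\ge1$, whose sum is less than $1$.

\subsection*{Martingale tests}

\begin{lemma}\label{lem:mixture}
  Let $n\ge0$ and $\lambda,v\ge1$, and let $H\succ0$ be $\F_n$-measurable. With
  probability at least $1-e^{-\lambda}$,
  \[
    \|M_T-M_n\|^2_{V^{-1}}\le2\lambda+2dq\ln(6\lambda v)
  \]
  for all $T\ge n$ and all $V$ such that $\Gamma_T-\Gamma_n\preceq V$ and
  $H\preceq V\preceq vH$.
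\end{lemma}

\begin{proof}
  Put $M=M_T-M_n$, $\Delta=\Gamma_T-\Gamma_n$ and $R=H/\lambda$. The likelihood
  ratio of $\alpha+\theta'$ to $\alpha$ over the steps $n+1,\ldots,T$ is
  $\exp(\tr(\theta'M)-\frac12\tr(\theta'\Delta\theta))$. Averaging it over
  independent $N(0,R^{-1})$ columns of $\theta$ gives
  \[
    S_T=\det(I+R^{-1}\Delta)^{-d/2}
    \exp\bigl(\tfrac12\|M\|^2_{(R+\Delta)^{-1}}\bigr),
  \]
  a nonnegative martingale with $S_n=1$. By Ville's inequality,
  $\sup_TS_T\le e^\lambda$ with probability at least $1-e^{-\lambda}$. Since
  $R+\Delta\preceq(1+1/\lambda)V$ and $\Delta\preceq\lambda vR$, on this event
  \[
    \|M\|^2_{V^{-1}}\le(1+1/\lambda)\bigl(2\lambda+dq\ln(1+\lambda v)\bigr)
    \le2\lambda+2dq\ln(6\lambda v).\qedhere
  \]
\end{proof}

\subsection*{The shape of the Gram matrix}

To use Lemma~\ref{lem:mixture} we must bound $\Gamma_T$ on both sides. The lower
bound will come from the determinant: by considering the eigenvalues of
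$H^{-1}\Gamma$,
\begin{equation}\label{eq:eigen}
  0\preceq\Gamma\preceq uH\ \text{ and }\ \det\Gamma\ge u^{-q}\det H
  \quad\Longrightarrow\quad\Gamma\succeq u^{1-2q}H .
\end{equation}
The determinant is a polynomial in the innovations, so the following applies.

\begin{lemma}\label{lem:poly}
  Let $D\ge0$ be a polynomial of degree at most $k$, $k\ge2$, in finitely many
  independent $N(0,1)$ variables. For $s>1$,
  \[
    \Prob\{D<(16ks)^{-k}\E D\}\le1/s,\qquad
    \Prob\{D>e(4s)^k\E D\}\le e^{-s}.
  \]
\end{lemma}

\begin{proof}
  We may assume that $D$ is not constant. Define $m$ by $\Prob\{D\ge m\}=1/e$.
  The distribution inequalities of Nazarov, Sodin and Volberg \cite[\S2]{nsv},
  which hold for every log-concave measure (see the end of their \S1), state that
  \[
    \Prob\{D>(4s)^km\}\le e^{-s},\qquad\Prob\{D<(4s)^{-k}m\}\le1/s.
  \]
  Markov's inequality gives $m\le e\,\E D$. Integrating the first bound gives
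  $\E D\le4^k(1+k!)m\le(4k)^km$.
\end{proof}

By continuity the lemma also holds for $s=1$. The matrices to be compared with
$\Gamma_T$ are
\[
  \Sigma_t=\operatorname{Cov}(x_t)=\sum_{k<t}A^kB(A^kB)',\qquad
  G_T=\sum_{t<T}\Sigma_t .
\]
The $\Sigma_t$ increase from $\Sigma_0=0$. Also $\det\Sigma_p=1$, because
$x_p-\E x_p$ is obtained from $\epsilon_p,\ldots,\epsilon_1$ by a triangular
matrix with unit diagonal. Put $\tau=\E\tr\Gamma_{p+1}\ge1$. Let $\kappa=1$ if
$x_0=0$ and $\kappa=\tau^q$ otherwise.

\begin{lemma}\label{lem:G}
  \begin{enumerate}
  \item[(a)] $\E x_tx_t'\preceq\kappa\Sigma_t$ for $t\ge p$, and
    $\E\Gamma_T\preceq\kappa G_T$ for $T>p$.
  \item[(b)] $\det G_T\ge\rho^{2(T-p-1)}$ for $T>p$.
  \item[(c)] $G_m\preceq\frac{m-1}{n-1}G_n$ for $1\le m\le n$ and $n\ge2$.
  \item[(d)] $G_N\preceq\rho^{2N}(2K)^{2q}G_{2qh}$ for positive integers $N,K,h$
    with $N\le Kh$.
  \end{enumerate}
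\end{lemma}

\begin{proof}
  (a) Only $x_0\ne0$ needs attention. Let $\bar x_t=A^tx_0$ and
  $\kappa_t=\bar x_t'\Sigma_p^{-1}\bar x_t$, so that
  $\bar x_t\bar x_t'\preceq\kappa_t\Sigma_p$. For $t\ge p$ we also have
  $\bar x_t\bar x_t'\preceq\kappa_pA^{t-p}\Sigma_p(A^{t-p})'
  \preceq\kappa_p\Sigma_t$. So both claims hold with $1+\sum_{t\le p}\kappa_t$ in
  place of $\kappa$. This number is at most $\tau^q$, since
  $\|\Sigma_p^{-1}\|\le\|\Sigma_p\|^{q-1}\le\tau^{q-1}$ and
  $\sum_{t\le p}|\bar x_t|^2\le\tau-1$.

  (b) Let $k=T-p-1$. Then $G_T$ dominates both $\Sigma_p$ and
  $A^k\Sigma_p(A^k)'$. Hence all eigenvalues of
  $\Sigma_p^{-1/2}G_T\Sigma_p^{-1/2}$ are at least $1$, and the largest is at
  least $\rho^{2k}$.

  (c) The averages of $\Sigma_1,\ldots,\Sigma_{m-1}$ increase with $m$.

  (d) Let $\mu_1,\ldots,\mu_q$ be the eigenvalues of $A^h$. By Newton's
  interpolation formula, the remainder of $z^j$ modulo $\prod_l(z-\mu_l)$ is
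  $\sum_{i<q}b_{ji}\prod_{l\le i}(z-\mu_l)$, where $b_{ji}$ is the sum of the
  $\binom ji$ monomials of degree $j-i$ in $\mu_1,\ldots,\mu_{i+1}$. The
  Cayley--Hamilton theorem therefore gives
  \[
    A^{jh}=\sum_{i<q}c_{ji}A^{ih},\qquad
    \sum_{i<q}|c_{ji}|\le\rho^{jh}\sum_{i<q}\binom ji2^i\le\rho^{jh}(2j+1)^{q-1}.
  \]
  If $0\le r<h$ and $r+jh<N$, then $j<K$, and for every vector $v$
  \[
    |v'A^{r+jh}B|^2\le\rho^{2N}(2K)^{2q-2}\sum_{i<q}|v'A^{r+ih}B|^2 .
  \]
  Summing over $r$ and $j$ gives
  $\Sigma_N\preceq\rho^{2N}K(2K)^{2q-2}\Sigma_{qh}$. It remains to use
  $G_N\preceq Kh\Sigma_N$ and $h\Sigma_{qh}\preceq G_{2qh}$.
\end{proof}

\begin{lemma}\label{lem:det}
  \begin{enumerate}
  \item[(a)] $\E(\det(\Gamma_{n+qm}-\Gamma_n)\mid\F_n)\ge\det G_m$ for $n\ge0$
    and $m\ge1$.
  \item[(b)] If $d=1$, then $\E\det\Gamma_T\ge\det G_T$ for all $T$ and all
    $\alpha$.
  \end{enumerate}
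\end{lemma}

\begin{proof}
  (a) Let $n_i=n+(i-1)m$ and $\xi^i_s=x_{n_i+s}-A^sx_{n_i}$ for $0\le s<m$. The
  sequences $\xi^1,\ldots,\xi^q$ are independent and centred, $\xi^i$ is
  independent of $\F_{n_i}$, and $\sum_s\E\xi^i_s(\xi^i_s)'=G_m$. By the
  Cauchy--Binet formula,
  \[
    \det(\Gamma_{n+qm}-\Gamma_n)\ge
    \sum_{0\le s_1,\ldots,s_q<m}\det(x_{n_1+s_1},\ldots,x_{n_q+s_q})^2 .
  \]
  For $i=q,q-1,\ldots,1$ in turn, replace the $i$th column by $\xi^i_{s_i}$.
  Given $\F_{n_i}$ and $\xi^{i+1},\ldots,\xi^q$, this subtracts from the
  determinant its conditional mean, so it cannot increase the second moment. We
  end with $\sum_s\E\det(\xi^1_{s_1},\ldots,\xi^q_{s_q})^2=q!\det G_m$.

  (b) Put $g_k=A^{T-2-k}B\in\R^p$ for $0\le k\le T-2$, and $g_k=0$ for larger
  $k$. Then, for $0\le t<T$,
  \[
    x_{T-1-t}=\E x_{T-1-t}+\sum_{s\ge0}g_{t+s}\epsilon_{s+1},\qquad
    G_T=\sum_{k\ge0}(k+1)g_kg_k'.
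  \]
  From now on $k,l,s,t$ are $p$-tuples of nonnegative integers, and permutations
  $\pi,\sigma$ act on their coordinates. The function
  $F(k)=\det(g_{k_1},\ldots,g_{k_p})$ is antisymmetric and finitely supported.

  The polynomial $\det(x_{T-1-t_1},\ldots,x_{T-1-t_p})$ has highest-degree part
  $\sum_sF(t+s)\epsilon_{s_1+1}\cdots\epsilon_{s_p+1}$. Its projection on the
  Hermite polynomials of degree $p$ therefore has second moment
  $\sum_\sigma\sum_sF(t+s)F(t+\sigma s)$. The Cauchy--Binet formula now gives
  \begin{align}
    p!\,\E\det\Gamma_T&\ge\sum_\sigma\sum_{t,s}F(t+s)F(t+\sigma s),
    \label{eq:chaos}\\
    p!\det G_T&=\sum_kF(k)^2\prod_i(k_i+1).\label{eq:detG}
  \end{align}

  The two right-hand sides are equal. To see this, take Borchardt's identity
  \cite{borchardt} for $p\times p$ matrices,
  \[
    \det\Bigl(\frac1{1-z_iw_j}\Bigr)\per\Bigl(\frac1{1-z_iw_j}\Bigr)
    =\det\Bigl(\frac1{(1-z_iw_j)^2}\Bigr),
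  \]
  where $\per$ is the permanent. In terms of power series it reads
  \[
    \sum_{\pi,\sigma}\sgn\pi\sum_{t,s}z^{t+s}w^{\pi t+\sigma s}
    =\sum_\pi\sgn\pi\sum_kz^kw^{\pi k}\prod_i(k_i+1).
  \]
  Apply the linear functional $z^kw^l\mapsto F(k)F(l)$. By antisymmetry, the two
  sides become $p!$ times the right-hand sides of \eqref{eq:chaos} and
  \eqref{eq:detG}, respectively.
\end{proof}

\subsection*{Blocks of time}

We now bound $Q_T$ for $T\in[n,2n]$. As long as no explosion has developed, one
martingale test serves the whole block.

\begin{proposition}\label{prop:quiet}
  Let $\lambda$ be a positive integer, $n\ge2q^2\lambda$ and $\rho^n\le e$. Put
  $u=\kappa(4q\lambda)^{10q}$. With probability at least $1-3e^{-\lambda}$,
  \[
    Q_T\le2\lambda+6dq^2\ln u\qquad\text{for all }T\in[n,2n].
  \]
\end{proposition}

\begin{proof}
  Let $h=\lfloor n/(2q^2\lambda)\rfloor$ and $H=G_{2qh}\succ0$. Since
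  $2n\le8q^2\lambda h$, Lemma~\ref{lem:G}(a,d) gives
  $\E\tr(H^{-1}\Gamma_{2n})\le q\kappa e^4(4q\lambda)^{4q}$. By
  Lemma~\ref{lem:poly} with $k=2$ and $s=\lambda$, we have
  $\Gamma_{2n}\preceq uH$ with probability at least $1-e^{-\lambda}$.

  The first $n$ steps contain $\lambda$ consecutive stretches of length $2q^2h$.
  Apply Lemma~\ref{lem:det}(a), and Lemma~\ref{lem:poly} with $k=2q$ and $s=e$.
  Given the past, the Gram matrix of a stretch has determinant less than
  $(32eq)^{-2q}\det H$ with probability at most $1/e$. As $(32eq)^2\le u$, we get
  $\det\Gamma_n\ge u^{-q}\det H$ with probability at least $1-e^{-\lambda}$. By
  \eqref{eq:eigen}, with probability at least $1-2e^{-\lambda}$,
  \begin{equation}\label{eq:sandwich}
    u^{1-2q}H\preceq\Gamma_T\preceq uH\qquad\text{for all }T\in[n,2n].
  \end{equation}
  Now use Lemma~\ref{lem:mixture} from time $0$, with the matrix $u^{1-2q}H$,
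  $v=u^{2q}$ and $V=\Gamma_T$, and note that $6\lambda\le u$.
\end{proof}

During an explosion $\Gamma_T$ changes its shape at every step, and we only know
that $\det\Gamma_T$ is unlikely to be polynomially small relative to its mean. A
union bound over $T$ would then lose the constant $2$. Instead, we cut the block
into pieces whose number does not depend on $n$. On each piece, the Gram matrix
is known in advance up to a factor of $2$.

\begin{proposition}\label{prop:explosive}
  Let $n>p$, $\gamma\in(0,1)$ and $\chi\ge1$. Suppose that
  \begin{equation}\label{eq:chi}
    \E\det\Gamma_m\ge\chi^{-q}\det G_m\qquad\text{for all }m\in[n,2n].
  \end{equation}
  Put $u=\kappa\chi(32q/\gamma)^2$. With probability at least $1-7\gamma$, we
  have $\det\Gamma_n\ge u^{-q}\det G_n$ and
  \[
    Q_T\le2\ell_T+6dq\ln\ell_T+180dq^3\ln u\qquad\text{for all }T\in[n,2n].
  \]
\end{proposition}

\begin{proof}
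  We repeatedly use $u\ge1024q^2$ and $\ell_T\ge1$.

  \emph{Step 1: a single time.} Fix $m\in[n,2n]$. Apply Lemma~\ref{lem:poly} to
  $\det\Gamma_m$ with $s=1/\gamma$, and Markov's inequality to
  $\tr(G_m^{-1}\Gamma_m)$. By \eqref{eq:eigen}, with probability at least
  $1-2\gamma$,
  \begin{equation}\label{eq:single}
    \det\Gamma_m\ge u^{-q}\det G_m,\qquad
    u^{1-2q}G_m\preceq\Gamma_m\preceq uG_m .
  \end{equation}
  Lemma~\ref{lem:mixture} with $\lambda=\ln u$ and $v=u^{2q}$ then shows that
  $Q_m\le8dq^2\ln u$ with probability at least $1-3\gamma$.

  Let $J=\lceil u^{4q}\rceil$, so that $J/\gamma\le u^{5q}$ and
  $J^2u\le u^{10q}$. Replacing $\gamma$ by $\gamma/J$ replaces $u$ by $J^2u$.
  Hence
  \begin{equation}\label{eq:crude}
    \Prob\{Q_m>80dq^3\ln u\}\le3\gamma/J .
  \end{equation}

  \emph{Step 2: the pieces.} The points $n+\lfloor in/J\rfloor$, $0\le i\le J$,
  cut $[n,2n]$ into at most $J$ pieces $[a,a+b]$ with $b\ge1$ and $b-1\le n/J$.
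  For such a piece put
  \[
    \xi_r=x_{a+r}-A^rx_a,\qquad\Xi=\sum_{0\le r<b}\xi_r\xi_r'.
  \]
  By Lemma~\ref{lem:G}(c), $\E\Xi=G_b\preceq(2/J)G_n$. By Lemma~\ref{lem:poly}
  with $s=\ln(J/\gamma)$, except with probability $\gamma/J$,
  \[
    \tr(G_n^{-1}\Xi)\le16e(5q\ln u)^2\,2q/J\le u^{1-2q}/4 .
  \]
  Thus, except with probability $2\gamma+3\gamma+\gamma$, \eqref{eq:single} holds
  for $m=n$ and every piece satisfies
  \begin{equation}\label{eq:good}
    Q_a\le80dq^3\ln u,\qquad\Xi\preceq\Gamma_n/4\preceq\Gamma_a/4 .
  \end{equation}
  For $0\le s\le b$ define
  \[
    V_s=\tfrac12\Gamma_a+\sum_{r<s}x_{a+r}x_{a+r}',\qquad
    W_s=\tfrac12\Gamma_a+\sum_{r<s}(A^rx_a)(A^rx_a)'.
  \]
  The $W_s$ are $\F_a$-measurable. They are almost surely invertible, as
  $\det\Gamma_n$ is a nonzero polynomial. The inequality
  $(x+y)(x+y)'\preceq2xx'+2yy'$ and \eqref{eq:good} give
  $W_s/2\preceq V_s\preceq2W_s$.

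  \emph{Step 3: betting within a piece.} For $k\ge1$ let $s_k$ be the least
  $s\le b$ with $\det W_s\ge2^{k-1}\det W_0$, or $b$ if there is none. Apply
  Lemma~\ref{lem:mixture} from time $a$ with
  \[
    H=W_{s_k}/2,\qquad v=8,\qquad\lambda=\lambda_k=\ln\frac J{\gamma\omega_k}.
  \]
  The total error probability, over all $k$ and all pieces, is at most $\gamma$.
  From now on assume that none of the exceptional events occurs.

  Given $T=a+s$, choose $k$ with $2^{k-1}\le\det W_s/\det W_0<2^k$. Then
  $W_{s_k}\preceq W_s$ and $\det W_s<2\det W_{s_k}$, so that
  $W_s\preceq2W_{s_k}$. Therefore $H\preceq V_s\preceq8H$. Splitting
  $\Gamma_T=\frac12\Gamma_a+V_s$ in \eqref{eq:variational}, we obtain
  \begin{equation}\label{eq:split}
    Q_T\le2Q_a+\|M_T-M_a\|^2_{V_s^{-1}}
    \le160dq^3\ln u+2\lambda_k+2dq\ln(48\lambda_k).
  \end{equation}
  By \eqref{eq:single} and Lemma~\ref{lem:G}(b), $\det\Gamma_n\ge u^{-q}$. Hence
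  \[
    2^{k-1}\le\frac{\det(2\Gamma_T)}{\det(\Gamma_n/2)}\le(4u\tr\Gamma_T)^q,
  \]
  which implies $k+3\le ue^{\ell_T}$. It follows that
  $\lambda_k\le\ell_T+2\ln\ell_T+8q\ln u$ and $48\lambda_k\le\ell_Tu^2$.
  Substituting these bounds into \eqref{eq:split} completes the proof.
\end{proof}

\subsection*{The confidence regions}

It remains to join the blocks. The key observation is that the explosive blocks
can be counted from the first of them, and their number up to time $T$ is only
of order $\ell_T$.

\begin{theorem}\label{thm:main}
  In the model \eqref{eq:model}, suppose that either $d=1$ or there are no
  explosive roots. Let $\delta\in(0,1)$, and define $r_T$ by \eqref{eq:radius}
  with $C=22000$. Then
  \[
    \Prob\{Q_T(\alpha)\le r_T\text{ for all }T>p\}\ge1-\delta .
  \]
\end{theorem}

\begin{proof}
  Write $\ell=\ell_T$ and $L=L_T\ge\ln3$. If $x_0\ne0$, Lemma~\ref{lem:poly} with
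  $k=2$ and $s=4/\delta$ gives $\tau\le(128/\delta)^2\beta$ except with
  probability $\delta/4$. So we may assume that $\ln\kappa\le10qL$ for all $T$.

  For $j\ge1$, the $j$th block is $[n_j,2n_j)$, where $n_j=2^{j-1}(p+1)$. Put
  $\lambda_j=\lceil\ln(12/(\delta\omega_j))\rceil$, so that
  $\sum_j3e^{-\lambda_j}\le\delta/4$. For $T$ in the $j$th block we have
  $2^j\le T$, and so $j+3\le3e^\ell$. This gives
  \[
    \lambda_j\le\ell+6L,\qquad\ln(4q\lambda_j)\le4L .
  \]

  \emph{Blocks with $n_j<2q^2\lambda_j$.} Here $j+3\le2^{j+1}\le4q^2\lambda_j$,
  and hence $\lambda_j\le1+\ln(12/\delta)+2\ln(j+3)\le20L$. We have
  $\E e^{\xi^2/4}\le e^{1/2}$ for $\xi\sim N(0,1)$. By \eqref{eq:variational} and
  Markov's inequality, except with probability $e^{-\lambda_j}$,
  \[
    Q_T\le4dn_j+4\lambda_j\le240dq^2L\qquad\text{throughout the block.}
  \]

  \emph{Blocks with $n_j\ge2q^2\lambda_j$ and $\rho^{n_j}\le e$.}
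  Proposition~\ref{prop:quiet} applies with $\lambda=\lambda_j$ and
  $\ln u\le50qL$. Except with probability $3e^{-\lambda_j}$, it gives
  $Q_T\le2\ell+312dq^3L$ throughout the block.

  \emph{Blocks with $\rho^{n_j}>e$.} These occur only if $d=1$, and then
  \eqref{eq:chi} holds with $\chi=1$ by Lemma~\ref{lem:det}(b). Number them
  $i=1,2,\ldots$, and apply Proposition~\ref{prop:explosive} to the $i$th with
  $\gamma=\delta/(24i^2)$. The total error probability is less than $\delta/2$.
  The corresponding value of $u$ is $u_i=i^4u_1$, where
  $u_1=\kappa(768q/\delta)^2$ and $\ln u_1\le23qL$.

  Let $T$ belong to the $i$th such block, $[n,2n)$, with $i\ge2$. Then
  $n\ge2(p+1)$ and $n\ln\rho>2^{i-1}$. Lemma~\ref{lem:G}(b) and the determinant
  bound in Proposition~\ref{prop:explosive} give
  \[
    2^{i-1}\le\ln\det G_n\le q(\ln u_1+4\ln i+e^\ell)\le iu_1e^\ell .
  \]
  Since $2^{i-1}/i\ge e^{i/3}/3$, we get $i\le3(\ell+\ln(3u_1))\le\ell u_1$. The
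  bound $i\le\ell u_1$ is trivial for $i=1$. In all cases, therefore,
  $\ln u_i\le5\ln u_1+4\ln\ell\le119qL$, and
  \[
    Q_T\le2\ell+6qL+180\cdot119\,q^4L\le r_T .
  \]
  The error probabilities add up to at most $\delta/4+\delta/4+\delta/2$.
\end{proof}

\begin{remark}
  Normality can be relaxed. Suppose that all coordinates $\xi$ of the innovations
  are independent, with mean $0$, variance $1$, log-concave densities, and
  $\E e^{s\xi}\le e^{\sigma^2s^2/2}$ for all real $s$. Then
  Lemma~\ref{lem:mixture} holds for $M_T/\sigma$ (with a supermartingale $S_T$),
  and $\E e^{\xi^2/(4\sigma^2)}\le e^{1/2}$. Lemmas~\ref{lem:poly}, \ref{lem:G}
  and \ref{lem:det}(a) are unchanged.

  In Lemma~\ref{lem:det}(b), replace the Hermite polynomials by the monic
  orthogonal polynomials of each $\xi$. The density of $\xi$ is at most $1$
  \cite[Lemma~5.5]{lovasz}. By P\'olya's inequality, a monic polynomial of degree
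  $k\ge1$ has modulus at most $8^{-k}$ on a set of measure at most $1/2$. Its
  second moment is thus at least $128^{-k}$, in place of $k!\le p^k$. Hence
  \eqref{eq:chi} holds with $\chi=128p$, and Theorem~\ref{thm:main} holds with
  $\sigma^2r_T$ in place of $r_T$ and a larger absolute constant $C$.
\end{remark}

Several ingredients of this derivation have a long history. The martingale in
Lemma~\ref{lem:mixture} is the matrix form of the one behind \eqref{eq:vovk};
see \cite{robbins,pena,abbasi}. Sharing the error probability among geometric
epochs goes back to Darling and Robbins \cite{darling} and is developed in
\cite{howard}. Simchowitz et al.\ \cite{simchowitz} and Sarkar and Rakhlin
\cite{sarkar} compare $\Gamma_T$ with deterministic Gramians and then apply a
self-normalized bound; the use of repeated stretches in
Proposition~\ref{prop:quiet} follows the block argument of \cite{simchowitz}.
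Their bounds concern a fixed $T$ and contain logarithmic factors or constants
depending on $A$. Lemma~\ref{lem:poly} is of the Carbery--Wright type
\cite{carbery}, and Lemma~\ref{lem:G}(d) is a form of Tur\'an's power-sum
inequality \cite{turan}. Peres and Vir\'ag \cite{peres} used Borchardt's identity
in their study of Gaussian power series.

The closest earlier result is that of Whitehouse, Wu and Ramdas
\cite[Theorem~4.1 and Appendix~D]{whitehouse}, whose squared radius is of order
\[
  \ln\ln\|\Gamma_T\|+q\ln\bigl(\|\Gamma_T\|\,\|\Gamma_T^{-1}\|\bigr).
\]
Their result, like that of \cite{abbasi}, allows arbitrary predictable regressors
and more general noise. In that generality the extra logarithm cannot be removed
\cite{whitehouse,lattimore,chen}. Theorem~\ref{thm:main} removes it by using the
autoregressive structure. For $q=1$ it improves the order of \eqref{eq:vovk} but
adds nothing to \cite{robbins,howard}; its new content is the case $q\ge2$.

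\section{Asymptotic results}

Table~\ref{tab:compare} compares the squared radii in three scalar models of
order $2$. The eigenvalues of $\Gamma_T$ in these models are of orders $(T,T)$,
$(T^{2+o(1)},T)$ and $(1.1^{2T},T)$, respectively (cf.\ \cite{lai}). In the last
model the first two ellipsoids have diameters bounded away from $0$, whereas ours
has diameter $O(\sqrt{\ln T/T})$.

\begin{table}[bt]
\centering
\begin{tabular}{c|c|c|c}
\hline
Roots & $0.8,\ 0.5$ & $1,\ 0.5$ & $1.1,\ 0.5$\\
\hline
Normal mixture \cite{abbasi} & $\asymp\ln T$ & $\asymp\ln T$ & $\asymp T$\\
Condition number \cite{whitehouse} & $\asymp\ln\ln T$ & $\asymp\ln T$ & $\asymp T$\\
Theorem~\ref{thm:main} & $\sim2\ln\ln T$ & $\sim2\ln\ln T$ & $\sim2\ln T$\\
\hline
\end{tabular}
\caption{\label{tab:compare}Almost sure growth of the squared radius of strong
  confidence ellipsoids for $d=1$, $p=2$ and fixed $\delta$.}
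\end{table}

The last row of the table is exact. Following Nielsen \cite{nielsen08}, call the
model \emph{regular} if each explosive root has a one-dimensional eigenspace, and
\emph{singular} otherwise. All models covered by Theorem~\ref{thm:main} are
regular, since the eigenspaces of a scalar companion matrix are one-dimensional.
First we verify \eqref{eq:chi} for all regular explosive models.

\begin{lemma}\label{lem:regular}
  If the model is regular and $\rho>1$, then
  $\liminf_n\E\det\Gamma_n/\det G_n>0$.
\end{lemma}

\begin{proof}
  The ratio does not depend on the basis of $\R^q$. Choose one in which
  $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries exactly the explosive
  roots. Superscripts $(1)$ and $(2)$ will denote the corresponding components and
  diagonal blocks. The second component may be absent.

  The vectors $A_1^{-t}x_t^{(1)}$ converge almost surely and in $L^2$ to a Gaussian
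  vector $Z$, which has a density because $\Sigma_p\succ0$. By regularity $A_1$ has
  a cyclic vector. The non-cyclic vectors are then the zeros of a nonzero
  polynomial, so $Z$ is almost surely cyclic. Put $f_t=A_1^{-n}x_t^{(1)}$. Almost
  surely, as $n\to\infty$,
  \[
    \sum_{t<n}f_tf_t'\to\sum_{k\ge1}A_1^{-k}Z(A_1^{-k}Z)'\succ0,\qquad
    \sum_{t<n/2}f_tf_t'\to0 .
  \]
  The $L^2$ convergence also gives $\det G_n^{(1)}=O((\det A_1)^{2n})$.

  Lemmas~\ref{lem:G}(d) and \ref{lem:det}(a) use only the recursion
  \eqref{eq:state}, so they apply to $x^{(2)}_t$, of dimension $q_2$, say. With
  $h=\lfloor n/(4q_2^2)\rfloor$, they show that
  $\E\det\Gamma^{(2)}_{\lfloor n/2\rfloor}/\det G_n^{(2)}$ is bounded away from $0$
  for large $n$. Also $\E\Gamma_n^{(2)}\preceq\kappa G_n^{(2)}$.

  Put $g_t=(G_n^{(2)})^{-1/2}x_t^{(2)}$. Let $\|\cdot\|$ and $\|\cdot\|_*$ be the
  Euclidean norms over $t<n$ and $t<n/2$. Combine the limits above with
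  Lemma~\ref{lem:poly}, Markov's inequality and \eqref{eq:eigen}. We find
  $c\in(0,1)$ such that, for each large $n$, with probability at least $1/2$,
  \[
    \|a'f\|\ge c|a|,\quad\|a'f\|_*\le c^3|a|/4,\quad
    \|b'g\|_*\ge c|b|,\quad\|b'g\|\le|b|/c
  \]
  for all vectors $a,b$. If $|b|\le c^2|a|/2$, then $\|a'f+b'g\|\ge c|a|/2$.
  Otherwise $\|a'f+b'g\|_*\ge c|b|/2$. In both cases
  $\|a'f+b'g\|\ge c^3\max(|a|,|b|)/4$. So on this event $\det\Gamma_n$ is at least
  a positive constant times $(\det A_1)^{2n}\det G_n^{(2)}$. Finally,
  $\det G_n\le\det G_n^{(1)}\det G_n^{(2)}$ by Fischer's inequality.
\end{proof}

\begin{theorem}\label{thm:lil}
  Consider the model \eqref{eq:model} with any $d$, $p$, $\alpha$ and initial
  values.
  \begin{enumerate}
  \item[(a)] If it is regular, then $\limsup_TQ_T/\ell_T=2$ almost surely. Here
    $\ell_T\sim\ln T$ if there is an explosive root, and $\ell_T\sim\ln\ln T$ if
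    there is none.
  \item[(b)] If it is singular, then $\liminf_TQ_T/T>0$ almost surely.
  \end{enumerate}
\end{theorem}

\begin{proof}
  All asymptotic statements below hold almost surely. Let $e_t$ be the first
  coordinate of $\epsilon_t$. For any real linear combination $z_t$ of the
  coordinates of $x_t$, even with random coefficients, \eqref{eq:variational} gives
  \begin{equation}\label{eq:direction}
    Q_T\ge\Bigl(\sum_{t\le T}z_{t-1}e_t\Bigr)^2\Big/\sum_{t\le T}z_{t-1}^2 .
  \end{equation}

  \emph{No explosive roots.} The upper bound follows from Theorem~\ref{thm:main},
  as $\delta$ is arbitrary. For the lower bound, let $z_t$ be the first coordinate
  of $y_t$ and $v_T=\sum_{t\le T}z_{t-1}^2$. By the Borel--Cantelli lemma,
  \eqref{eq:sandwich} holds with $n=2^j$ and $\lambda=j$ for all large $j$, and here
  $u=j^{O(1)}$. For $T\in[n,2n]$, Lemma~\ref{lem:G}(a,d) gives
  \[
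    \E x_Tx_T'\preceq\kappa G_{4n}/(2n)\preceq j^{O(1)}H/n .
  \]
  As $z_T$ is Gaussian, $z_T^2=O(\E z_T^2\ln T)$. Therefore
  $z_T^2/v_T\le(\ln T)^{O(1)}/T$. Moreover $H_{11}\ge2qh-1$ and
  $\tr H\le T^{O(1)}$, so $\ln\ln v_T\sim\ell_T\sim\ln\ln T$.

  Represent the $\epsilon_t$ as increments of a Brownian motion with first
  coordinate $U$. The continuous martingale $\int_0^sz_{\lfloor r\rfloor}\,dU_r$ has
  quadratic variation $v_T$ at $s=T$. It is a time-changed Brownian motion, and so
  obeys the law of the iterated logarithm. On $[T,T+1]$ it oscillates by
  $O(|z_T|\sqrt{\ln T})=o(\sqrt{v_T})$, and $v_{T+1}/v_T\to1$. The law therefore
  holds along integer times, and \eqref{eq:direction} gives
  $\limsup Q_T/\ell_T\ge2$.

  \emph{An explosive root $\mu$.} Let $w\ne0$ be a complex vector with
  $w'A=\mu w'$, and put $b=B'w$. Then $b\ne0$, since otherwise $w'\Sigma_p=0$.
  From \eqref{eq:state},
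  \begin{equation}\label{eq:forward}
    w'x_t=\mu^tZ_w-b'\zeta_t,\qquad
    \zeta_t=\sum_{k\ge1}\mu^{-k}\epsilon_{t+k},\qquad Z_w=w'x_0+b'\zeta_0 .
  \end{equation}
  For a fixed $w$ we have $Z_w\ne0$. Hence $\tr\Gamma_T$ grows exponentially, and
  $\ell_T\sim\ln T$.

  Suppose that the model is regular. By Lemma~\ref{lem:regular},
  Proposition~\ref{prop:explosive} applies with $n=2^j$, $\gamma=j^{-2}$ and a fixed
  $\chi$ for all large $j$. The Borel--Cantelli lemma gives
  $Q_T\le2\ell_T+O(\ln\ln T)$.

  For the lower bound, take $z_t=\Real(w'x_t/(Z_w\mu^{T-1}))$ in
  \eqref{eq:direction}, and let $c_k=\Real\mu^{-k}$. By \eqref{eq:forward},
  $z_{t-1}=c_{T-t}+O(|\mu|^{-T}\sqrt{\ln T})$ uniformly in $t\le T$. Thus
  \[
    \sqrt{Q_T}\ge\Bigl|\sum_{0\le k<T}c_ke_{T-k}\Bigr|
    \Bigl(\sum_{k\ge0}c_k^2\Bigr)^{-1/2}-o(1).
  \]
  Fix $m$. The sums $\sum_{k<m}c_ke_{T-k}$ at $T=m,2m,\ldots$ are independent and
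  identically distributed Gaussian variables. After division by $\sqrt{2\ln T}$,
  their upper limit is $(\sum_{k<m}c_k^2)^{1/2}$. The remaining terms change it by
  at most $\sum_{k\ge m}|c_k|$, since $\max_{t\le T}|e_t|\sim\sqrt{2\ln T}$. Letting
  $m\to\infty$ gives $\limsup Q_T/\ln T\ge2$, which completes the proof of (a).

  Now suppose that the eigenspace of $\mu$ has dimension at least $2$. As $Z_w$ is
  linear in $w$, it vanishes for some random left eigenvector $w\ne0$. For this $w$
  we have $w'x_t=-b'\zeta_t$. By the ergodic theorem,
  \[
    \frac1T\sum_{t\le T}\zeta_{t-1}\epsilon_t'\to\frac{I_d}\mu,\qquad
    \frac1T\sum_{t\le T}\zeta_{t-1}\bar\zeta_{t-1}'\to\frac{I_d}{|\mu|^2-1}.
  \]
  The statistic $Q_T$ is the sum of the squared lengths of the projections of the
  $d$ innovation sequences on the span of the regressors. The Cauchy--Schwarz
  inequality in the complexified span therefore gives
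  \[
    Q_T\ge\frac{\bigl|\sum_{t\le T}(b'\zeta_{t-1})\epsilon_t\bigr|^2}
    {\sum_{t\le T}|b'\zeta_{t-1}|^2}\sim(1-|\mu|^{-2})\,T.\qedhere
  \]
\end{proof}

Part (a) limits all strong confidence regions, whatever their shape. With
probability at least $1-\delta$ they always contain $\alpha$, and then, for every
$c<2$, they infinitely often reach outside the ellipsoid $\{Q_T\le c\ell_T\}$.
Part (b) shows that Theorem~\ref{thm:main} cannot be extended to all vector
models. It is a version of the known inconsistency of least squares in the
singular case \cite{nielsen08,phillips}, and its proof uses the same mechanism.

Almost sure upper bounds for least squares in general autoregressions were
obtained by Lai and Wei \cite{lai} and Nielsen \cite{nielsen05}, and for certain
integrated processes by Bauer \cite{bauer}. They allow much more general
innovations. As far as I know, the best bound on $Q_T$ for arbitrary unit roots
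was $O(\ln T)$. In the Gaussian case, part (a) replaces it by the exact rate and
constant, and covers regular explosive roots as well.

\section{Directions of further research}

The following questions remain open here.
\begin{description}
\item[Practical constants.]
  The value of $C$ is far too large for the ellipsoids to be competitive at
  ordinary sample sizes, and I have not tested them by simulation. One can intersect
  them with the normal-mixture ellipsoids, giving error probability $\delta/2$ to
  each. A better course may be to invert numerically a mixture of the tests in
  Lemma~\ref{lem:mixture}, with $H$ depending on the value of $\alpha$ being tested.
\item[The second term.]
  The leading term of $r_T$ is exact, but the factor $dq^4$ in the next one is
  presumably not. It would be interesting to find an integral test for the upper
  functions of $Q_T$ when roots of all three kinds are present.
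\item[Other innovations.]
  Log-concavity enters through the lower tail of $\det\Gamma_T$. I do not know
  whether Theorem~\ref{thm:main} extends to all sub-Gaussian martingale differences
  with unit conditional covariance.
\end{description}

\end{document}
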